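# Existence of accelerated row orderings for Kaczmarz methods for $AXB=C$, with applications to SOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the order of the rows can speed up the Kaczmarz method for a consistent equation $AXB=C$. The factor $B$ is treated by its pseudoinverse, the relaxation parameter is constant, rows may be repeated, and no momentum is used. Let $r$ be the rank of $A$, let $\kappa=\|A\|_F\|A^+\|$, and let $s=\min\{r,\operatorname{rank}B\}$. Random selection takes on the order of $\kappa^2$ steps to halve the error. We prove that for every $C$, some over-relaxed row sequence does so in $\mathcal O(\sqrt{rs}\,\kappa)$ steps. For every $s$ this is sharp on a family of matrices with $r\ge 2^s-1$. We then prove that every $A$ has one cycle of rows, independent of $B$ and $C$, which needs asymptotically $\mathcal O(\sqrt r\log(2r)\,\|A\|_F\|A^+\|_F)$ steps per digit. Consequently, for every symmetric positive definite $H$ of order $m$ with unit diagonal, SOR in a suitable periodic order with repetitions needs the work of $\mathcal O(\log(2m)\sqrt{\operatorname{tr}H^{-1}})$ sweeps per digit. The proofs use entropy. They establish the existence of the orderings, but do not give an efficient way to compute them.

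**Keywords:** Kaczmarz method, multiple right-hand sides, row ordering, successive over-relaxation, entropy

**MSC Classification:** 15A24, 65F10, 65N22

## 1 Introduction

Let $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times n}$ and $C\in\mathbb R^{m\times n}$ be such that
$$AXB=C \tag{1.1}$$
has a solution. Wang, Liu, Qu, and Hochstenbach [1] study row-action methods for (1.1), in which one row of $A$ updates all columns of $X$. Their Algorithms 3 and 4, for $B$ of full column and full row rank, are cases of
$$X^{k+1}=X^k+\frac{\omega}{\|A_{i_k,:}\|^2}\,A_{i_k,:}^T\,(C_{i_k,:}-A_{i_k,:}X^kB)\,B^+,\qquad 0<\omega<2. \tag{1.2}$$
Their other methods have $\alpha B^T$ in place of $\omega B^+$. They compare cyclic, random, and greedy choices of $i_k$, and they point out that the speed of the cyclic method depends strongly on the ordering. This raises the question of how fast (1.2) can be when the ordering and $\omega$ are chosen well. The difficulty specific to (1.1) is that all columns must share one ordering.

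**Related work.** Write $\kappa=\|A\|_F\|A^+\|$. Randomized Kaczmarz needs $\mathcal O(\kappa^2)$ steps per digit [2]. The corresponding guarantees for (1.1) in [1, 3] are also quadratic in $\kappa$.

The Kaczmarz method is SOR applied to $AA^T$. For consistently ordered matrices, Young [4] shows that over-relaxation reduces the number of sweeps to about its square root. Varga [5] compares orderings for matrices with a nonnegative Jacobi matrix. For general positive definite matrices, the estimate of Oswald [6] is linear in the condition number of $AA^T$, with a logarithmic factor. Oswald and Zhou [7] prove that some permutation removes this factor, but their bound has no square root. Further worst-case results for cyclic methods are in [8, 9]. We are not aware of an earlier square-root bound for a fixed SOR cycle on an arbitrary matrix.

**Some connections with other methods.** Momentum gives $\mathcal O(\sqrt m\,\kappa)$ steps per digit by storing additional vectors [10, 11]. The reflection methods of [12, 13] use $\omega=2$ and average their iterates. Iteration (1.2) does neither.

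Our main argument adapts an idea from random walks on groups: the squared speed of a symmetric walk is bounded by a multiple of its entropy [14, 15]. The same inequality appears as a speed limit in statistical physics [16]. A related qualitative result is that finitely many Euclidean isometries without a common fixed point have products of linearly growing displacement [17, Prop. 1.10]. In our setting the steps are not isometries, and we need contraction rather than displacement.

**Our contributions.** Let $r=\operatorname{rank}A$ and $s=\min\{r,\operatorname{rank}B\}$. Table 1.1 lists the upper bounds. Each holds for a suitable constant $\omega$, and rows may be repeated.

*Table 1.1. Asymptotic number of row steps per digit.*

| Problem | Ordering depends on | Steps, up to a constant | Reference |
|---|---|---|---|
| any $A$ | random choices | $\kappa^2$ | [2] |
| any $A$ | $A,B,C,X^0$ | $\sqrt{rs}\,\kappa$ | Thm. 3.5 |
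| any $A$ | $A$ only; cyclic | $r\kappa$ | Thm. 4.2(a) |
| any $A$ | $A$ only; cyclic | $\sqrt r\log(2r)\,\lVert A\rVert_F\lVert A^+\rVert_F$ | Thm. 4.2(b) |
| SOR, positive definite $H$ with unit diagonal | $H$ only; cyclic | $m\log(2m)\sqrt{\operatorname{tr}H^{-1}}$ | Thm. 6.1 |
| SOR, linear finite elements on uniformly refined meshes | $H$ only; cyclic | $m\,h^{-1}\sqrt{\log(2/h)}$ | Thm. 6.3 |

Thus every matrix admits a stationary method of the form (1.2) whose cost is linear in $\kappa$, with a factor that depends on the rank. This improves on the order $\kappa^2$ whenever $\kappa\gg r$. It does so much earlier if $A$ has only a few small singular values.

We also prove three limitations.

- The factor $\sqrt s$ in Theorem 3.5 is sharp for every $s$, on matrices whose rank is exponential in $s$ (Theorem 5.1).
- For every $A$ and every constant $\omega$, a row sequence that halves all errors has length at least $\frac19\sqrt r\,\kappa_*$. Here $\kappa_*$ is the infimum of $\kappa$ over row scalings (Theorem 5.2).
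- With $B^T$ in place of $B^+$, such a sequence has length at least $\frac13(\|B\|^2\|B^+\|^2-1)\,\kappa_*^2$ (Corollary 5.3).

Our absolute constants are large and have not been optimized.

Section 2 fixes notation. Section 3 proves the main estimate, and Section 4 turns it into cyclic methods. Section 5 contains the lower bounds. Section 6 treats SOR, and Section 7 concludes.

## 2 Notations and preliminaries

We assume that $B\ne0$ and that $A$ has no zero rows. We write $\|\cdot\|$ for the 2-norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. Logarithms are natural. Constants in $\mathcal O(\cdot)$ are absolute, except in Theorem 6.3.

Put
$$a_i=\frac{A_{i,:}^T}{\|A_{i,:}\|},\qquad P_i=a_ia_i^T,\qquad T_i=I-\omega P_i,\qquad R_i=I-2P_i .$$
We restrict these operators to $\operatorname{range}(A^T)$, which we identify with $\mathbb R^r$.

As in [1], consider the solution $X_*^0=A^+CB^++X^0-A^+AX^0BB^+$. For $X^0=0$ it is the minimum norm solution. The errors $E^k=X^k-X_*^0$ satisfy $E^0=A^+(AX^0B-C)B^+$. By induction, $E^kBB^+=E^k$ and
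$$E^{k+1}=T_{i_k}E^k,\qquad \operatorname{rank}E^k\le s .$$

A *word* is a finite, possibly empty sequence $w=(i_1,\dots,i_k)$ of row indices. Its length is $|w|=k$, and $T_w=T_{i_k}\cdots T_{i_1}$. Since $\|T_w\|\le1$, the decrease
$$D_w(Z):=\|Z\|_F^2-\|T_wZ\|_F^2=\operatorname{tr}\big((I-T_w^TT_w)ZZ^T\big)$$
satisfies
$$YY^T\preceq ZZ^T\quad\Longrightarrow\quad 0\le D_w(Y)\le D_w(Z). \tag{2.1}$$

Fix a probability vector $\pi$ for which $M=\sum_i\pi_iP_i$ is nonsingular on $\mathbb R^r$. Let $\mu_1\le\dots\le\mu_r$ be its eigenvalues. Since $\operatorname{tr}M=1$, we have $\mu_1\le1/r$. Define
$$\tau_j=\sum_{l\le j}\mu_l^{-1},\qquad \tau_0=0,\qquad \mu_{r+1}^{-1}=0 .$$
All upper bounds hold for every such $\pi$. The standard choice $\pi_i=\|A_{i,:}\|^2/\|A\|_F^2$ gives
$$\mu_1^{-1}=\kappa^2,\qquad \tau_r=\|A\|_F^2\|A^+\|_F^2 .$$

The next lemma follows from the Kiefer–Wolfowitz theorem [18].

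**Lemma 2.1.** There is a probability vector $\bar\pi$ such that $\bar M=\sum_i\bar\pi_iP_i$ satisfies $\bar M\succeq\frac12M$ and $a_i^T\bar M^{-1}a_i\le2r$ for all $i$.

**Proof.** Let $M'$ maximize the determinant over the convex hull of the $P_i$. The derivative of $\log\det((1-t)M'+tP_i)$ at $t=0$ is $a_i^TM'^{-1}a_i-r$, and it is nonpositive. Take $\bar M=\frac12(M+M')$. ∎

For a random vector $Z\in\mathbb R^D$ with density $f$ and finite second moment, write $\operatorname{Ent}(Z)=\operatorname{Ent}(f)=-\int f\log f$. We use three standard facts [19].

- Entropy is concave in $f$.
- A diffeomorphism onto an open set changes the entropy by the expected logarithm of its absolute Jacobian determinant.
- $\operatorname{Ent}(Z)\le\frac D2\log(2\pi e\,\mathbb E\|Z\|^2/D)$. A Gaussian with covariance $\sigma^2I$ has entropy $\frac D2\log(2\pi e\sigma^2)$.

## 3 Row sequences shared by several right-hand sides

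Throughout Sections 3 and 4,
$$\omega=2-\varepsilon,\qquad 0<\varepsilon\le\tfrac1{100},\qquad z=1-\varepsilon .$$
Thus $T_i$ multiplies the component along $a_i$ by $-z$. In Sections 3.1 and 3.2 we fix $E\in\mathbb R^{r\times d}$ with $\|E\|_F=1$, and put $\Gamma=\langle E,M^{-1}E\rangle$.

The plan is as follows. A weakly damped process of random reflections makes $E$ small in $N=\mathcal O(\Gamma+r)$ steps. Since $R_i^2=I$, probability mass that crosses a mirror in opposite directions cancels. Only the imbalance has to be carried by Kaczmarz steps, and the sum of the squared imbalances is bounded by an entropy. The Cauchy–Schwarz inequality then replaces $N$ by a square root.

### 3.1 A comparison function

For $\nu>0$ define, on $\mathbb R^{r\times d}$,
$$F(Y)=\inf_w\big(\|T_wY\|_F^2+\nu|w|\big),\qquad G(X)=\sup_Y\big(F(Y)-2\|X-Y\|_F^2\big).$$
We have $0\le F(Y)\le\|Y\|_F^2$ and $F(Y)\le F(T_wY)+\nu|w|$. Our aim is to show that $F(E)<\frac14$.

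The function $G$ is a sup-convolution of $F$; cf. [20]. Since $\|Y\|_F^2\le2\|X\|_F^2+2\|X-Y\|_F^2$,
$$0\le G(X)\le2\|X\|_F^2,\qquad F(E)\le G(X)+2\|X-E\|_F^2 . \tag{3.1}$$
Also, $G(X)+2\|X\|_F^2$ is convex, so $G$ is continuous. The following lemma bounds the change of $G$ under two operations that (1.2) can perform only approximately.

**Lemma 3.1.** For every $X$ and $i$ the following hold.

(a) $|G(X)-G(R_iX)|\le\nu+2\varepsilon\|a_i^TX\|^2$.

(b) If $0<c\le1$ and $X'=X-(1-c)P_iX$, then
$$G(X)-G(X')\le\frac\nu\varepsilon\log c^{-2}+4\varepsilon\big(\|X\|_F^2-\|X'\|_F^2\big).$$

**Proof.** Let $Y$ be arbitrary, and put $x=a_i^TX$ and $y=a_i^TY$.

(a) Only the components along $a_i$ change, so
$$\|R_iX-T_iY\|_F^2-\|X-Y\|_F^2=2(1-z)\langle x,y\rangle-(1-z^2)\|y\|^2\le\frac{1-z}{1+z}\|x\|^2\le\varepsilon\|x\|^2 .$$
Together with $F(Y)\le F(T_iY)+\nu$, this gives
$$F(Y)-2\|X-Y\|_F^2\le G(R_iX)+\nu+2\varepsilon\|x\|^2 .$$
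Take the supremum over $Y$, and then exchange $X$ and $R_iX$.

(b) We may assume $c<1$. Write $c=z^{2j}\big(1-t(1-z^2)\big)$ with an integer $j\ge0$ and $0\le t<1$. Let $J$ equal $j+1$ with probability $t$, and $j$ otherwise. Then $\zeta=z^{2J}$ has mean $c$. From $-\log u\ge1-u$ and $1-z^2\ge\varepsilon$ we get $\log c^{-1}\ge(j+t)\varepsilon$. Hence
$$\mathbb E[2J]\le\varepsilon^{-1}\log c^{-2}.$$
Since $\mathbb E\zeta^2\le c$, we also have
$$\operatorname{Var}\zeta=(z^{2j}-c)(c-z^{2j+2})\le(1-c)(1-z^2)\le2\varepsilon\,(1-\mathbb E\zeta^2).$$

Put $Y'=T_i^{2J}Y$, so that $a_i^TY'=\zeta y$. Maximizing over $y$ gives
$$\begin{aligned}
\mathbb E\|X'-Y'\|_F^2-\|X-Y\|_F^2&=(1-c^2)\big(2\langle x,y\rangle-\|x\|^2\big)-(1-\mathbb E\zeta^2)\|y\|^2\\
&\le(1-c^2)\|x\|^2\,\frac{\operatorname{Var}\zeta}{1-\mathbb E\zeta^2}\\
&\le2\varepsilon\big(\|X\|_F^2-\|X'\|_F^2\big).
\end{aligned}$$
Combine this with $F(Y)\le\mathbb E[F(Y')+2\nu J]$ and $F(Y')-2\|X'-Y'\|_F^2\le G(X')$. Taking the supremum over $Y$ proves (b). ∎

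### 3.2 An auxiliary random process

Algorithm 1 is used only in the analysis. Its parameters are an integer $N\ge1$ and a number $K>0$.

> **Algorithm 1** Random reflections with nonlinear damping
>
> 1. Set $\beta=K^2/N$ and $Z^0=E+(100\,rd)^{-1/2}\,\Xi$, where $\Xi$ has independent standard normal entries.
> 2. **for** $t=0,\dots,N-1$ **do**
> 3. &emsp;Draw $i$ from $\bar\pi$, independently of the past.
> 4. &emsp;Set $c_t=(1+\beta\|a_i^TZ^t\|^2)^{-1/2}$ and $\widehat Z^t=Z^t-(1-c_t)P_iZ^t$.
> 5. &emsp;Set $Z^{t+1}=\widehat Z^t$ or $Z^{t+1}=R_i\widehat Z^t$ according to an independent fair coin.
> 6. **end for**

With $i$ the index drawn at step $t$, put
$$\Delta_t=\|Z^t\|_F^2-\|Z^{t+1}\|_F^2,\qquad \psi_t=\|a_i^TZ^{t+1}\|,\qquad b_t=\log c_t^{-2}.$$
If $y=\beta\|a_i^TZ^t\|^2$, then
$$\beta\Delta_t=\frac{y^2}{1+y},\qquad \beta\psi_t^2=\frac y{1+y},\qquad b_t=\log(1+y)\le\frac y{\sqrt{1+y}} .$$
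Therefore $\psi_t^4\le\Delta_t/\beta$ and $b_t^2\le\beta\Delta_t$. Since $\mathbb E\|Z^0\|_F^2=1.01$, telescoping and Cauchy–Schwarz give
$$\sum_t\mathbb E\Delta_t\le1.01,\quad \sum_t\mathbb E\psi_t^4\le\frac{1.01N}{K^2},\quad \sum_t\mathbb E\psi_t^2\le\frac{1.01N}K,\quad \sum_t\mathbb Eb_t\le1.01K. \tag{3.2}$$
The fourth moment bound is the reason for making the damping nonlinear.

We first show that the process ends near zero.

**Lemma 3.2.** We have
$$\mathbb E\|Z^N\|_F^2\le0.04+\frac{8.1(\Gamma+r)}N+\frac{16.2\,r}K .$$

**Proof.** Let $Q=(\bar M+N^{-1}I)^{-1}$ and $\varphi_t=\mathbb E\langle Z^t,QZ^t\rangle$. By Lemma 2.1,
$$Q\preceq2M^{-1},\qquad Q\preceq NI,\qquad a_i^TQa_i\le2r .$$
The first two inequalities give $\varphi_0\le2\Gamma+N/100$.

We have $Z^{t+1}=(I-P_i)Z^t\pm c_tP_iZ^t$. The average of $\langle Z^{t+1},QZ^{t+1}\rangle$ over the sign is
$$\langle Z^t,QZ^t\rangle-2\langle P_iZ^t,QZ^t\rangle+(a_i^TQa_i)(\Delta_t+2\psi_t^2).$$
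Take expectations and use $\bar MQ=I-Q/N$. This yields
$$\varphi_{t+1}\le(1+2/N)\,\varphi_t-2\,\mathbb E\|Z^t\|_F^2+2r\,\mathbb E(\Delta_t+2\psi_t^2).$$
Divide by $(1+2/N)^{t+1}\in[1,e^2]$ and sum over $t$. Since $\varphi_N\ge0$ and $\|Z^t\|_F$ is nonincreasing, (3.2) gives
$$2e^{-2}N\,\mathbb E\|Z^N\|_F^2\le2\Gamma+\frac N{100}+2.02\,r+\frac{4.04\,rN}K .$$
The claim follows from $e^2/2<4$. ∎

Next we measure the imbalance across the mirrors. Condition on the event that index $i$ is drawn at step $t$. Let $f_{t,i}$ be the conditional density of $\widehat Z^t$. The conditional density of $Z^{t+1}$ is
$$g_{t,i}=\tfrac12(f_{t,i}+f_{t,i}\circ R_i).$$
Write $f_{t,i}=(1+u_{t,i})\,g_{t,i}$, with $u_{t,i}=0$ where $g_{t,i}=0$. Then $|u_{t,i}|\le1$ and $u_{t,i}\circ R_i=-u_{t,i}$. Define
$$\Sigma=\sum_{t=0}^{N-1}\sum_i\bar\pi_i\int u_{t,i}^2\,g_{t,i}.$$

**Lemma 3.3.** These densities exist, and $\Sigma\le\min\{N,\ 5rd+1.01(d+2)K\}$.

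**Proof.** On $\mathbb R^d$, consider the map $x\mapsto cx$ with $c=(1+\beta\|x\|^2)^{-1/2}$. It is a diffeomorphism onto a ball. Its derivative has the radial eigenvalue $c^3$ and $d-1$ tangential eigenvalues $c$. Line 4 of Algorithm 1 applies this map to $a_i^TZ^t$ and fixes the other components. So the densities exist by induction, and
$$\sum_i\bar\pi_i\operatorname{Ent}(f_{t,i})=\operatorname{Ent}(Z^t)-\tfrac{d+2}2\,\mathbb Eb_t .$$

We drop the indices for a moment. Under $R_i$, the function $g$ is even and $u$ is odd. Hence
$$\begin{aligned}
\operatorname{Ent}(g)-\operatorname{Ent}(f)=\int f\log\frac fg&=\frac12\int\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big]\,g\\
&\ge\frac12\int u^2g .
\end{aligned}$$
By concavity, $\operatorname{Ent}(Z^{t+1})\ge\sum_i\bar\pi_i\operatorname{Ent}(g_{t,i})$. All these entropies are finite: the second moments bound them above, and the displayed relations bound them below by induction. Summing over $t$ gives
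$$\tfrac12\Sigma\le\operatorname{Ent}(Z^N)-\operatorname{Ent}(Z^0)+\tfrac{d+2}2\sum_t\mathbb Eb_t .$$
Since $\mathbb E\|Z^N\|_F^2\le1.01$, the entropy difference is at most $\frac{rd}2\log101$. Now (3.2) gives the second bound. The bound $\Sigma\le N$ follows from $|u|\le1$. ∎

### 3.3 The main estimate

**Theorem 3.4.** Let $\omega=2-\varepsilon$ with $0<\varepsilon\le\frac1{100}$. Let $E\ne0$ have columns in $\operatorname{range}(A^T)$ and rank at most $d$. Put $\Gamma=\langle E,M^{-1}E\rangle/\|E\|_F^2$. Then there is a word $w$ with
$$\|T_wE\|_F\le\tfrac12\|E\|_F,\qquad |w|\le\gamma\Big(\frac r\varepsilon+\min\{1,\varepsilon d\}\,\Gamma\Big),$$
where $\gamma=10^8$.

**Proof.** We may take $d=\operatorname{rank}E$. Multiply $E$ on the right by a matrix whose columns form an orthonormal basis of the row space of $E$. This does not change $EE^T$. After scaling, $E\in\mathbb R^{r\times d}$ and $\|E\|_F=1$.

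Run Algorithm 1 and define $F$ and $G$ with
$$N=\lceil1000(\Gamma+r)\rceil,\qquad K=1000\,r+2500\,\varepsilon N\min\{1,\varepsilon d\},\qquad \nu=\frac\varepsilon{100K}.$$

For the damping steps, Lemma 3.1(b) and (3.2) give
$$\sum_t\mathbb E\big[G(Z^t)-G(\widehat Z^t)\big]\le1.01\Big(\frac{\nu K}\varepsilon+4\varepsilon\Big)\le0.051 . \tag{3.3}$$

For a reflection step, condition on $i$. Since $u$ is odd and $g$ is even, Lemma 3.1(a) gives
$$\begin{aligned}
\mathbb E\big[G(\widehat Z^t)-G(Z^{t+1})\mid i\big]&=\int G\,ug=\frac12\int(G-G\circ R_i)\,ug\\
&\le\frac12\int\big(\nu+2\varepsilon\|a_i^TZ\|^2\big)\,|u(Z)|\,g(Z)\,dZ .
\end{aligned}$$
Under $g$, the variable $\|a_i^TZ\|$ has the conditional law of $\psi_t$. Average over $i$ and sum over $t$. The Cauchy–Schwarz and Minkowski inequalities, together with (3.2), yield
$$\sum_t\mathbb E\big[G(\widehat Z^t)-G(Z^{t+1})\big]\le\frac{\sqrt{\Sigma N}}2\Big(\nu+\frac{2.02\,\varepsilon}K\Big)=1.015\,\frac{\varepsilon\sqrt{\Sigma N}}K . \tag{3.4}$$

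By Lemma 3.3 and $K\ge1000r$, we have $\Sigma\le\min\{N,4dK\}$. There are two cases.

- If $\varepsilon d\ge1$, then $\varepsilon\sqrt{\Sigma N}/K\le\varepsilon N/K\le1/2500$.
- If $\varepsilon d<1$, then $\varepsilon\sqrt{\Sigma N}/K\le2\sqrt{\varepsilon^2dN/K}\le0.04$.

In both cases (3.4) is at most $0.041$.

Lemma 3.2 and (3.1) give $\mathbb E\,G(Z^N)\le0.13$. Also $\mathbb E\|Z^0-E\|_F^2=0.01$. Hence (3.1), (3.3) and (3.4) imply
$$F(E)\le0.02+\mathbb E\,G(Z^0)\le0.02+0.051+0.041+0.13<\tfrac14 .$$
So some word satisfies $\|T_wE\|_F^2+\nu|w|<\frac14$. It halves $E$, and
$$|w|\le\frac{25K}\varepsilon=25000\,\frac r\varepsilon+62500\,N\min\{1,\varepsilon d\}.$$
The bound follows from $N\le1001(\Gamma+r)$ and $r\le r/\varepsilon$. ∎

**Theorem 3.5.** Let (1.1) be consistent, and let $\omega=2-\frac1{100}\sqrt{r\mu_1/s}$. For every $X^0$ there is a row sequence for which (1.2) satisfies
$$\|X^k-X_*^0\|_F\le2^{-\lfloor k/\ell\rfloor}\,\|X^0-X_*^0\|_F,\qquad \ell=101\gamma\sqrt{rs/\mu_1}.$$
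For the standard probabilities, $\ell=\mathcal O(\sqrt{rs}\,\kappa)$.

**Proof.** Since $r\mu_1\le1$, this $\omega$ is admissible. Every error has rank at most $s$ and satisfies $\Gamma\le1/\mu_1$. Apply Theorem 3.4 repeatedly, and recall that no step increases the error. ∎

## 4 Cyclic methods and their convergence

We now remove the dependence on the right-hand side. Call a word $w$ a *cycle with time constant $\Theta$* if
$$|w|\le\Theta\log(2r),\qquad \|T_w\|\le\frac1{2r}.$$
If (1.2) repeats such a word periodically, then
$$\|X^k-X_*^0\|_F\le2r\,e^{-k/\Theta}\,\|X^0-X_*^0\|_F\qquad(k\ge0). \tag{4.1}$$
This holds for all $B$, all consistent $C$, and all $X^0$.

**Lemma 4.1.** Suppose that for every nonzero $Z\in\mathbb R^{r\times r}$ there are a word $w$ and a number $\ell$ with
$$\max\{1,|w|\}\le\ell\le\Theta,\qquad D_w(Z)\ge\frac\ell\Theta\,\|Z\|_F^2 .$$
Then there is a cycle with time constant $5\Theta$.

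**Proof.** Start with $Z=I$ and repeatedly replace $Z$ by $T_wZ$. Stop when $Z=0$ or when the numbers $\ell$ add up to at least $3\Theta\log(2r)$. At that point $\|Z\|_F^2\le r(2r)^{-3}\le(2r)^{-2}$. The concatenated word has length at most $3\Theta\log(2r)+\Theta\le5\Theta\log(2r)$. ∎

### 4.1 The general case

**Theorem 4.2.** For every $A$ the following hold.

(a) For $\omega=2-\frac1{100}\sqrt{\mu_1}$ there is a cycle with time constant $\mathcal O(r/\sqrt{\mu_1})$.

(b) Let $0\le j\le r$ and $\Theta_j=\sqrt{r\tau_j}+\mu_{j+1}^{-1}$. For $\omega=2-r/(100\,\Theta_j)$ there is a cycle with time constant $\mathcal O(\Theta_j\log(2r))$.

For the standard probabilities, (a) gives $\mathcal O(r\kappa)$, and (b) with $j=r$ gives $\mathcal O(\sqrt r\log(2r)\,\|A\|_F\|A^+\|_F)$.

**Proof.** (a) Apply Theorem 3.4 to $Z$ with $d=r$. It gives a word of length at most $\ell=101\gamma r/\sqrt{\mu_1}$ with $D_w(Z)\ge\frac34\|Z\|_F^2$. Now use Lemma 4.1.

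(b) Since $\mu_1^{-1}\ge r$, we have $\Theta_j\ge r$. So $\varepsilon=r/(100\,\Theta_j)$ is admissible.

Let $Z$ have singular values $\sigma_1\ge\dots\ge\sigma_r$. Since $\sum_{d\le r}1/d\le1+\log r$, there is an index $d$ with
$$d\sigma_d^2\ge\frac{\|Z\|_F^2}{1+\log r}.$$
Let $U\in\mathbb R^{r\times d}$ contain the first $d$ left singular vectors of $Z$. Then $\sigma_d^2UU^T\preceq ZZ^T$. By Ky Fan's maximum principle, the quantity $\Gamma$ for $E=U$ satisfies
$$\Gamma\le\frac{\tau_d}d\le\frac{\tau_j}d+\mu_{j+1}^{-1}.$$
Consequently,
$$\min\{1,\varepsilon d\}\,\Gamma\le\varepsilon\tau_j+\mu_{j+1}^{-1}\le\Theta_j .$$
Theorem 3.4 gives a word of length at most $\ell=101\gamma\Theta_j$ with $D_w(U)\ge\frac34d$. By (2.1),
$$D_w(Z)\ge\sigma_d^2\,D_w(U)\ge\frac{3\,\|Z\|_F^2}{4(1+\log r)}.$$
Lemma 4.1 applies with $\Theta=\frac43(1+\log r)\,\ell$. ∎

In (b), the $j$ smallest eigenvalues enter through a square root. The remaining ones enter as they do for the randomized method.

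### 4.2 Matrices with a stable splitting

The bound improves when slow directions lie in the spans of small groups of rows. Consider finitely many nonempty sets $\mathcal I_l$ of row indices, which may overlap. For each $l$ we use the following data.

- $\mathcal V_l$ is the span of $\{a_i:i\in\mathcal I_l\}$, and $r_l=\dim\mathcal V_l$.
- $\mu^{(l)}$ is the smallest eigenvalue of $|\mathcal I_l|^{-1}\sum_{i\in\mathcal I_l}P_i$ on $\mathcal V_l$.
- $\Pi_l$ is an orthogonal projector of rank $d_l\ge1$ with range in $\mathcal V_l$.

Put $\Lambda_1=\sum_lr_l$ and $\Lambda_2=\sum_ld_l/\mu^{(l)}$. Note that $\Lambda_2\ge\Lambda_1$.

**Theorem 4.3.** Suppose that $\sum_l\Pi_l\succeq\eta I$ on $\operatorname{range}(A^T)$, where $0<\eta\le1$. For $\omega=2-\frac1{100}\sqrt{\Lambda_1/\Lambda_2}$ there is a cycle with time constant $\mathcal O(\sqrt{\Lambda_1\Lambda_2}/\eta)$.

**Proof.** Put $\ell_l=\gamma(r_l/\varepsilon+\varepsilon d_l/\mu^{(l)})$ and $\Lambda=\sum_l\ell_l$. Then $\Lambda\le101\gamma\sqrt{\Lambda_1\Lambda_2}$. For $Z\neq0$, the hypothesis provides an $l$ with
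$$\|\Pi_lZ\|_F^2\ge\eta\,\frac{\ell_l}\Lambda\,\|Z\|_F^2 .$$
Let the columns of $V$ form an orthonormal basis of the row space of $\Pi_lZ$. Let $E$ be obtained by projecting the columns of $ZV$ orthogonally onto $\mathcal V_l$. Then $\operatorname{rank}E\le d_l$ and $\|E\|_F\ge\|\Pi_lZ\|_F$.

Apply Theorem 3.4 to $E$ and the rows in $\mathcal I_l$. The resulting word has length at most $\ell_l$. Its product $T_w$ preserves $\mathcal V_l$ and is the identity on $\mathcal V_l^\perp$. By (2.1),
$$D_w(Z)\ge D_w(ZV)=D_w(E)\ge\tfrac34\|\Pi_lZ\|_F^2 .$$
Lemma 4.1 applies with $\Theta=4\Lambda/(3\eta)$. ∎

## 5 Lower bounds

### 5.1 The cost of sharing an ordering

**Theorem 5.1.** Let $s\ge1$ and $L\ge2$. Let $A$ be the edge–vertex incidence matrix of the grid $\{1,\dots,L\}^s$, so that $r=L^s-1$, and let $B=I_s$. There is a consistent $C$ such that, from $X^0=0$, every row sequence needs at least $\frac1{17}\sqrt{rs}\,\kappa$ steps to halve the error. This remains true if $\omega$ may vary in $[0,2]$ from step to step.

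**Proof.** There are $p=L^s$ vertices and $m\le sp$ edges. The smallest positive eigenvalue of the Laplacian $A^TA$ is $4\sin^2(\pi/2L)\ge4/L^2$. Since $\|A\|_F^2=2m$, we obtain
$$\sqrt{rs}\,\kappa\le spL/\sqrt2 .$$

Let $E\in\mathbb R^{p\times s}$ have the row $u-\frac{L+1}2(1,\dots,1)$ at vertex $u$. Its columns have zero sum, so they lie in $\operatorname{range}(A^T)$. Moreover, $\|E\|_F^2=sp(L^2-1)/12$. Take $C=-AE$, so that $E^0=E$.

Each $R_i$ swaps the endpoints of an edge, and $T_i=(1-\frac\omega2)I+\frac\omega2R_i$. A product $T$ of $k$ steps is therefore a convex combination of products of at most $k$ swaps. It follows that $T$ is doubly stochastic and that
$$\sum_{u,v}T_{uv}\,\|u-v\|_1\le2k .$$
Since $\|u-v\|^2\le(L-1)\|u-v\|_1$, we get
$$\langle E,E-TE\rangle=\frac12\sum_{u,v}T_{uv}\,\|u-v\|^2\le(L-1)\,k .$$
If $\|TE\|_F\le\frac12\|E\|_F$, the left side is at least $\frac12\|E\|_F^2$. Hence
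$$k\ge\frac{sp(L+1)}{24}\ge\frac{\sqrt{rs}\,\kappa}{17}. \qquad ∎$$

On these matrices, Theorem 3.5 halves the error of any single column in $\mathcal O(\sqrt r\,\kappa)$ steps. Sharing the ordering among $s$ columns therefore really costs a factor of order $\sqrt s$.

### 5.2 A bound for every matrix

Let $\mu_*$ be the maximum of $\mu_1$ over all probability vectors $\pi$. Then $\kappa_*=\mu_*^{-1/2}$ is the infimum of $\kappa$ over row scalings. The first inequality below is an analog, with relaxation, of Gao's bound for products of projections [21]. The determinant argument is due to Kahan [22].

**Theorem 5.2.** Let $0<\omega<2$. Every word with $\|T_w\|\le\frac12$ satisfies
$$|w|\ge\frac{2-\omega}{3\,\omega\,\mu_*}\qquad\text{and}\qquad |w|\ge\frac19\sqrt{\frac r{\mu_*}} .$$

**Proof.** By the minimax theorem there is $W\succeq0$ with $\operatorname{tr}W=1$ and $a_i^TWa_i\le\mu_*$ for all $i$. Apply the $k=|w|$ steps to $Y=W^{1/2}$. Let $x_t$ be the component of the current matrix along the row used at step $t$. Put $\sigma=\|T_wY\|_F\le\frac12$. Then
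$$1-\sigma^2=\omega(2-\omega)\sum_t\|x_t\|^2,\qquad 1-\sigma\le\langle Y,Y-T_wY\rangle\le\omega\sqrt{\mu_*}\sum_t\|x_t\| .$$
Cauchy–Schwarz gives
$$\frac13\le\frac{1-\sigma}{1+\sigma}\le\frac{\omega\mu_*k}{2-\omega},$$
which is the first bound.

If $\omega\le\frac32$, the first bound and $\mu_*\le1/r$ imply the second. Otherwise $\varepsilon=2-\omega<\frac12$, and
$$4^{-\varepsilon k}\le(1-\varepsilon)^k=|\det T_w|\le2^{-r}.$$
Thus $k\ge r/(2\varepsilon)$. Multiplying by $k\ge\varepsilon/(6\mu_*)$ gives $k^2\ge r/(12\mu_*)$. ∎

Suppose that $\tau_r=\mathcal O(1/\mu_*)$ for some $\pi$. Then the length of the cycle in Theorem 4.2(b), with $j=r$, is within a factor $\mathcal O(\log^2(2r))$ of the length of the shortest word that halves all errors.

**Corollary 5.3.** Replace $\omega B^+$ in (1.2) by $\alpha B^T$, where $0<\alpha<2\|B\|^{-2}$. A word that halves the error for all consistent $C$ has length at least $(\|B\|^2\|B^+\|^2-1)/(3\mu_*)$.

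**Proof.** Let $v$ be a left singular vector of $B$ for its smallest positive singular value. On errors $ev^T$ with $e\in\operatorname{range}(A^T)$, the method acts as $T_i$ with
$$\omega=\frac{\alpha}{\|B^+\|^2}<\frac{2}{\|B\|^2\|B^+\|^2}.$$
Apply Theorem 5.2. ∎

So for this task, the preliminary transformation of $B$ in [1, Algorithms 3 and 4] is essential for acceleration, unless the positive singular values of $B$ are already nearly equal.

## 6 An application to SOR

Let $H\in\mathbb R^{m\times m}$ be symmetric positive definite. An SOR step for $Hu=f$ changes one coordinate:
$$u_i\leftarrow u_i+\omega\,(f-Hu)_i/H_{ii}.$$
Write $H=AA^T$ with $A$ square. The step multiplies $A^T(u-H^{-1}f)$ by $T_i$, and the norm of this vector is the energy norm of the error. Thus (4.1) applies to SOR in the energy norm, with $r=m$.

We count $m$ steps as the work of one sweep. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $\operatorname{diag}(H)^{-1}H$, and put $\lambda_{m+1}^{-1}=0$.

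**Theorem 6.1.** Let $H$ be symmetric positive definite and $0\le j\le m$. There are $\omega\in(1,2)$ and a cycle of coordinates, with repetitions allowed and independent of $f$, whose time constant satisfies
$$\frac\Theta m=\mathcal O\bigg(\log(2m)\,\Big[\Big(\sum_{l\le j}\lambda_l^{-1}\Big)^{1/2}+\lambda_{j+1}^{-1}\Big]\bigg).$$
There are also such an $\omega$ and cycle with $\Theta/m=\mathcal O(\sqrt{m/\lambda_1})$.

**Proof.** For uniform $\pi$ we have $\mu_l=\lambda_l/m$. Apply Theorem 4.2. ∎

For consistently ordered matrices, Young's theory gives $\mathcal O(\lambda_1^{-1/2})$ sweeps per digit. Suppose that $\lambda_l\ge c\,l\lambda_1$ for all $l$ and a fixed $c>0$. Then Theorem 6.1 with $j=m$ gives Young's order up to a factor $\log^{3/2}(2m)$. No assumption on the signs or the sparsity of $H$ is needed.

An elementary example shows why we allow repetitions.

**Example 6.2.** Let $m=3$ and $H=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T$ with $0<\lambda<1$. Up to relabeling, all permutations give the iteration matrix
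$$S=I-\big(\omega^{-1}I+\operatorname{slt}(H)\big)^{-1}H,$$
where $\operatorname{slt}$ denotes the strictly lower triangular part.

Suppose first that $1\le\omega<2$. Then $\det S=(1-\omega)^3\le0$, so $S$ has a nonpositive eigenvalue. Since $\det(I-S)=\omega^3\det H\le24\lambda^2$, another eigenvalue lies within $5\lambda$ of $1$.

Suppose next that $0<\omega<1$. Then
$$\operatorname{tr}(I-S)^{-1}=\tfrac32+\big(\omega^{-1}-\tfrac12\big)\operatorname{tr}H^{-1}\ge\lambda^{-1},$$
so some eigenvalue lies within $3\lambda$ of $1$.

Hence the spectral radius is at least $1-5\lambda$ for every permutation and every $\omega$. With repetitions, Theorem 6.1 gives the time constant $\mathcal O(\lambda^{-1/2})$.

Finally, we consider finite elements. Let $\Omega$ be a bounded Lipschitz polygon or polyhedron. Let $a(u,v)=\int_\Omega\mathcal K\nabla u\cdot\nabla v$, with a symmetric, bounded, measurable, and uniformly positive definite coefficient $\mathcal K$. Take shape-regular, quasi-uniform simplicial meshes of levels $l=0,\dots,J$, obtained by uniform refinement of a fixed mesh. Put $h=2^{-J}$. Let $H$ be the stiffness matrix of the piecewise linear nodal basis $\phi_1,\dots,\phi_m$ on level $J$, with zero boundary values.

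We use the stability of the multilevel nodal splitting [23, 24]. Every finite element function $v$ on level $J$ has a representation over the nodal functions $\phi$ of all levels with
$$v=\sum_\phi v_\phi\,\phi,\qquad \sum_\phi v_\phi^2\,a(\phi,\phi)\le c_1\,a(v,v), \tag{6.1}$$
where $c_1\ge1$ does not depend on $J$.

**Theorem 6.3.** For this $H$ there are $\omega\in(1,2)$ and a cycle of fine-grid SOR steps, with repetitions allowed, such that
$$\Theta/m=\mathcal O\big(h^{-1}\sqrt{\log(2/h)}\big).$$
The constant depends on $\Omega$, the initial mesh, the mesh regularity, and the bounds on $\mathcal K$, but not on $h$.

**Proof.** In the energy inner product, the vectors $a_i$ are the normalized functions $\phi_i$. For each nodal function $\phi$ of each level $l$, let $\mathcal I_\phi$ be the set of fine nodes at which $\phi\ne0$. Let $\Pi_\phi$ be the energy projector onto the span of $\phi$. Then (6.1) and Cauchy–Schwarz give $\sum_\phi\Pi_\phi\succeq c_1^{-1}I$.

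A function $v=\sum_{i\in\mathcal I_\phi}v_i\phi_i$ vanishes outside the support of $\phi$, which has diameter $\mathcal O(2^{-l})$. The Friedrichs inequality and the usual scaling of nodal functions give
$$\sum_iv_i^2\,a(\phi_i,\phi_i)=\mathcal O(4^J)\,\|v\|_{L^2}^2=\mathcal O(4^{J-l})\,a(v,v).$$
Therefore $1/\mu^{(\phi)}=\mathcal O(4^{J-l}|\mathcal I_\phi|)$.

On each level, a fine node belongs to at most four sets $\mathcal I_\phi$. Hence $\Lambda_1\le4(J+1)m$ and $\Lambda_2=\mathcal O(4^Jm)$. Theorem 4.3 completes the proof. ∎

## 7 Conclusions

A suitable ordering with repetitions, together with one constant relaxation parameter, makes the cost of (1.2) linear in the condition number, up to a factor that depends on the ranks. For $s$ independent right-hand sides, $\mathcal O(\sqrt{rs}\,\kappa)$ steps halve the error, and grids show that this bound cannot be improved in general. A single cycle serves all right-hand sides. For SOR it attains Young's order up to logarithmic factors when the eigenvalues grow at least linearly with their index, and also for the finite element matrices of Theorem 6.3.

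Two questions remain open.

1. The words in Theorem 3.4 can be found by exhaustive search, but we know no polynomial time construction. Our results therefore do not yet give a practical solver.
2. Theorem 5.1 covers only $s\le\log_2(r+1)$. Consider the shortest word that halves all errors, with the best constant $\omega$, and divide its length by $\sqrt{r/\mu_*}$. Our results place the worst case of this ratio, over matrices of rank at most $r$, between the orders $\sqrt{\log r}$ and $\sqrt r\log r$. We have not determined its true order.
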